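# Strong convergence with operator-dependent residual rates for split feasibility and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split feasibility and fixed point problems for a closed Bregman quasi-strictly pseudo-contractive mapping on a smooth $p$-uniformly convex space. The linear operator $A$ may take values in any Banach space. We construct a hybrid Bregman projection algorithm that converges strongly and controls both residuals with an explicit number of evaluations. Suppose that the tree numbers of $A$ are $O(n^{-\theta})$, $0<\theta\ne1$, and that the range space is $s$-uniformly smooth, where $s=1$ means no condition. Then the split residual after $k$ evaluations is $o(k^{-\theta-1+1/s})$. The decay condition always holds with $\theta=1/p$. It holds with $\theta=\alpha+1/p$ if the range space is $p$-uniformly convex and the entropy numbers of $A$ are $O(n^{-\alpha})$. For $\theta>1$ it is also necessary for the corresponding worst-case rate, operator by operator, when one dimension is added to the range space and methods are deterministic and evaluate only at images of the operator. Only evaluations are counted; the auxiliary steps are not claimed to be efficient.

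*Keywords:* Split feasibility problem, fixed point problem, Bregman projection, strong convergence, entropy numbers, oracle complexity.

*2020 MSC:* 47J25, 47H10, 47B06, 65J15, 90C25.

## 1. Introduction

In all that follows, $E_1,E_2$ are real Banach spaces, $C\subset E_1$ and $Q\subset E_2$ are nonempty closed convex sets, $A:E_1\to E_2$ is a nonzero bounded linear operator, and $T:C\to E_1$ has fixed point set $Fix(T)$. Our problem is to
$$\text{find } x^*\in C\cap Fix(T)\text{ with }Ax^*\in Q. \tag{1.1}$$
Its solution set $\Gamma$ is assumed nonempty.

For $T=I$, this is the split feasibility problem of Censor and Elfving [7]. In Hilbert spaces the standard method is Byrne's CQ algorithm [4],
$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big). \tag{1.2}$$
Schöpfer, Schuster and Louis [25] carried it over to Banach spaces by means of duality mappings $J$ and Bregman projections $\Pi$, and Wang [30] obtained a strongly convergent hybrid version. For (1.1), Chen and Ceng [8] considered
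$$\begin{cases}y_n=\Pi_CJ^{-1}\big(Jx_n-\lambda_nA^*J(Ax_n-P_QAx_n)\big),\\ z_n=J^{-1}\big(\alpha_nJy_n+(1-\alpha_n)JTx_n\big),\\ x_{n+1}=\Pi_{D_{n+1}\cap C_{n+1}}x_0,\end{cases} \tag{1.3}$$
where $D_n$ and $C_n$ are cut by one half-space at each step, as in the shrinking projection method [27]. They proved that $x_n\to\Pi_\Gamma x_0$, for suitable parameters, if both spaces are $p$-uniformly convex and uniformly smooth and $T$ is closed and Bregman quasi-strictly pseudo-contractive. Related convergence theorems appear in [1, 16, 26]. The theorem of [8] does not say how many evaluations a given accuracy requires.

For $T=I$, rates are available from convex optimization. If $E_2$ is $s$-uniformly smooth, acceleration as in [20] gives $\operatorname{dist}(Ax,Q)=O(k^{-1/p-1+1/s})$ after $k$ steps. This bound sees only the norm of $A$. For linear equations in Hilbert spaces, conjugate gradients achieve $O(k^{-1-\alpha})$ if the singular values are $O(n^{-\alpha})$; see [9, Chapter 7].

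Recently, Bullins, Guzmán, Martínez-Rubio and Molina [3] bounded the complexity of Lipschitz convex minimization in general geometries through the sequential fat-shattering dimension. For $\ell_p/\ell_q$ geometries, selection from nested convex sets has led to nearly optimal and accelerated methods [14, 17, 18]. The arguments of [3, 17, 18] bound a regret or a total movement over $k$ steps. Before acceleration, they therefore do not go below the order $1/k$.

We prove strong convergence to $\Pi_\Gamma x_0$ without uniform smoothness of $E_1$ and without any condition on $E_2$. The same sequence satisfies bounds for both residuals, governed by the decay exponent $\theta$ of the tree numbers of $A$. For $\theta\neq1$ the bounds have no logarithmic factors. The main new case is $\theta>1$, beyond the order $1/k$, where we construct an extremal Euclidean structure adapted to $A$. Theorems 3.4 and 3.5 give matching lower bounds for deterministic methods, in the models stated there.

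## 2. Preliminaries

From now on $E_1$ is smooth and $p$-uniformly convex, $p\ge2$, with closed unit ball $B$. In particular, it is reflexive. Let $J$ be the derivative of $\frac1p\|\cdot\|^p$, and put
$$\Delta_p(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle Jx,y-x\rangle .$$
There are $\tau,\mu>0$ such that [31]
$$\Delta_p(x,y)\ge\tau\|x-y\|^p,\qquad \frac{\|x\|^p+\|y\|^p}{2p}\ge\frac1p\Big\|\frac{x+y}2\Big\|^p+\mu\|x-y\|^p. \tag{2.1}$$
The second inequality does not need smoothness. The minimizer $w=\Pi_Kx_0$ of $\Delta_p(x_0,\cdot)$ on a nonempty closed convex set $K$ satisfies
$$\Delta_p(x_0,x)\ge\Delta_p(x_0,w)+\tau\|x-w\|^p,\qquad x\in K. \tag{2.2}$$

Fix $s\in[1,2]$ and $b\ge1$ such that
$$\tfrac12\big(\|y+h\|^s+\|y-h\|^s\big)\le\|y\|^s+b^s\|h\|^s,\qquad y,h\in E_2, \tag{2.3}$$
and put $\nu=1-1/s$. Every Banach space satisfies (2.3) with $s=b=1$. For $s>1$ the condition is $s$-uniform smoothness. Unless stated otherwise, $c$ denotes constants depending only on $E_1$, $p$, $s$ and the exponent $\theta$ introduced below.

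**Definition 2.1** ([28]). The mapping $T$ is *Bregman quasi-strictly pseudo-contractive* if $Fix(T)\neq\emptyset$ and, for some $\kappa\in[0,1)$,
$$\Delta_p(Tx,x^*)\le\Delta_p(x,x^*)+\kappa\Delta_p(Tx,x),\qquad x\in C,\ x^*\in Fix(T).$$
It is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$.

On expanding $\Delta_p$, this inequality says that $x^*$ belongs to
$$H_T(x)=\{w:(1-\kappa)\Delta_p(Tx,x)\le\langle JTx-Jx,w-x\rangle\}.$$
We measure the fixed point residual by $\rho(x)=\operatorname{dist}(x,H_T(x))$. It vanishes if $Tx=x$, and otherwise
$$\rho(x)=\frac{(1-\kappa)\Delta_p(Tx,x)}{\|JTx-Jx\|}\ge\frac{(1-\kappa)\tau\|x-Tx\|^p}{2(\|x\|+\|x-Tx\|)^{p-1}}. \tag{2.4}$$
In a Hilbert space with $p=2$, $\rho(x)=\frac{1-\kappa}2\|x-Tx\|$. Since $Fix(T)=C\cap\bigcap_{x\in C}H_T(x)$, the set $\Gamma$ is closed and convex.

Write $d_Q=\operatorname{dist}(\cdot,Q)$. An *evaluation of $Q$* at $y$ returns $d_Q(y)$ and a subgradient of $d_Q$ at $y$. In the setting of [8], both are obtained from the single projection $P_Qy$. An evaluation at $Ax$ gives the value and a subgradient $F'(x)$ of $F=d_Q(A\,\cdot)^s$, and
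$$\Gamma\subset H_Q(x):=\{w:F(x)+\langle F'(x),w-x\rangle\le0\}.$$
Applying (2.3) with almost nearest points of $Q$ gives $F(x+h)+F(x-h)\le2F(x)+2b^s\|Ah\|^s$. The subgradient inequality for $F(x-h)$ then yields
$$F(x+h)\le F(x)+\langle F'(x),h\rangle+2b^s\|Ah\|^s. \tag{2.5}$$

We use four known results.

**Lemma 2.2.**

(i) (Prékopa–Leindler, see [23].) *If $0<\lambda<1$ and nonnegative measurable functions on $\mathbb R^d$ satisfy $h((1-\lambda)y+\lambda y')\ge f(y)^{1-\lambda}g(y')^\lambda$ for all $y,y'$, then $\int h\ge(\int f)^{1-\lambda}(\int g)^\lambda$. In particular, marginals of log-concave functions are log-concave.*

(ii) ([15]) *A log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.*

(iii) ($K$-convexity of uniformly convex spaces [22, 23].) *There is a constant $k_E$, depending only on $E_1$, such that for every quotient $X$ of $E_1$, all $v_1,\dots,v_d\in X$ and independent standard Gaussian variables $\gamma_j$,*
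$$\mathbb E\Big\|\sum\gamma_jv_j\Big\|\le k_E\sup\Big\{\sum\langle w_j,v_j\rangle:\ w_j\in X^*,\ \mathbb E\Big\|\sum\gamma_jw_j\Big\|^2\le1\Big\}.$$

(iv) ([29]) *A convex body $Y\subset\mathbb R^m$ with $\operatorname{vol}(Y/10)\ge1$ has a coordinate projection containing at least $\operatorname{vol}(Y/10)$ unit cells of the integer lattice.*

**Definition 2.3.** An *$\varepsilon$-tree of depth $n$* in $U\subset B$ is a family of nonempty closed convex sets $U_\sigma\subset U$, indexed by the binary words of length at most $n$, such that
$$U_{\sigma0}\cup U_{\sigma1}\subset U_\sigma,\qquad\operatorname{dist}(AU_{\sigma0},AU_{\sigma1})\ge\varepsilon.$$
The *$\varepsilon$-rank* of $U$ is the supremum of these depths, and is $-1$ for $U=\emptyset$. The *tree number* $t_n(A)$ is the supremum of the $\varepsilon\ge0$ for which $B$ has $\varepsilon$-rank at least $n$.

Let $G=(g_1,\dots,g_n):E_2\to\mathbb R^n$ range over the $n$-tuples of functionals of norm at most one. Put
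$$\omega_n(A)=\sup_G\operatorname{vol}(GAB)^{1/n},\qquad q_n(A)=\sup\{\varepsilon\geq0:[-\varepsilon,\varepsilon]^n\subset GAB\text{ for some }G\}.$$
The *entropy number* $e_n(A)$ is the infimum of the radii for which $2^{n-1}$ balls cover $AB$.

Up to normalization, $t_n$ and $q_n$ are the inverse functions of the sequential [24] and the ordinary fat-shattering dimension. Clearly $t_1(A)=2\|A\|$ and $2q_n(A)\le t_n(A)$. If $U$ is closed and convex with finite $\varepsilon$-rank, two subsets whose images under $A$ are at distance at least $\varepsilon$ cannot both have the rank of $U$.

**Lemma 2.4.**

(i) $t_n(A)\le c\|A\|n^{-1/p}$.

(ii) *If $E_2$ is $r$-uniformly convex, then $t_n(A)\le c'n^{-1/r}e_{\lceil n/4\rceil}(A)$, where $c'$ depends only on $E_2$ and $r$.*

(iii) *$\omega_n(A)\le c_*t_n(A)$ for an absolute constant $c_*$.*

*Proof.* Take an $\varepsilon$-tree of depth $n$ in $B$, with $\varepsilon>0$.

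(i) By (2.1), every inner node has a child on which the minimum of $\frac1p\|\cdot\|^p$ is larger by at least $\mu(\varepsilon/\|A\|)^p$. Hence $n\mu(\varepsilon/\|A\|)^p\le1/p$.

(ii) Let $e>e_{\lceil n/4\rceil}(A)$, and cover $AB$ by at most $2^{n/4}$ balls of radius $e$ with centers $y_i$. Let $\mu_2$ be the constant of $E_2$ in the second inequality of (2.1), and set
$$Z(U)=\sum_i\exp\Big(-\frac{\operatorname{dist}(y_i,AU)^r}{r\mu_2\varepsilon^r}\Big).$$
No term increases on passing to a child. By (2.1), each term is multiplied by at most $\exp(-1)$ for one of the two children. So some child has $Z(U_{\sigma j})\le0.7\,Z(U_\sigma)$. Following such children to a leaf gives
$$\exp\big(-(e/\varepsilon)^r/(r\mu_2)\big)\le(0.7\cdot2^{1/4})^n.$$
Since $0.7\cdot2^{1/4}<1$, this proves (ii).

(iii) Give a convex body $Y\subset\mathbb R^n$ the uniform distribution. Suppose that the two terciles of every coordinate are less than $\varepsilon$ apart. By Lemma 2.2(i),(ii), every coordinate has variance at most $9\varepsilon^2$. Half of $Y$ then lies in a Euclidean ball of radius $\varepsilon\sqrt{18n}$, so $\operatorname{vol}Y\le(c''\varepsilon)^n$ with $c''$ absolute.

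Thus a body of larger volume has two closed convex parts, each with a third of its volume, that are separated by $\varepsilon$ in some coordinate. If $\operatorname{vol}(GAB)>(3c''\varepsilon)^n$, this splitting can be repeated to depth $n$. The preimages in $B$ form an $\varepsilon$-tree. □

By Carl's inequality [5], $e_n(A)=O(n^{-\alpha})$ whenever the approximation, Gelfand or Kolmogorov numbers of $A$ are $O(n^{-\alpha})$.

**Example 2.5.** Let $1<u\le r<\infty$, $r\ge2$, $\alpha>0$, and let $A:\ell_u\to\ell_r$ be given by $Ax=(j^{-\alpha}x_j)_j$. Then $e_n(A)=O(n^{-\alpha-1/u+1/r})$ by [6], and the coordinate functionals give $q_n(A)\ge n^{-\alpha-1/u}$. Hence $t_n(A)\asymp q_n(A)\asymp n^{-\alpha-1/u}$. For $u=r$ this also holds with $\alpha=0$.

For a compact convex set $Y$ in the Euclidean space $(\mathbb R^d,|\cdot|)$, let
$$W(Y)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\big(-\tfrac12\operatorname{dist}(y,Y)^2\big)\,dy.$$
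Up to scaling, this is the Wills functional [12]. In the next proof we minimize it over Euclidean structures, and use a first variation as in John's ellipsoid theorem.

**Lemma 2.6.** *Let $\theta>1$ and $\omega_n(A)\le c_*an^{-\theta}$ for all $n$. For every $N\ge1$ there are $d$ and a bounded linear map $S:E_1\to\mathbb R^d$ such that*
$$a^{-1}N^\theta\|Ax\|\le|Sx|+\|x\|\quad(x\in E_1),\qquad \log W(SB)\le cN.$$

*Proof. Step 1: reduction to finite dimension.* Suppose that $A$ has norm greater than $\varepsilon>0$ on every closed subspace of finite codimension. Then we can choose $x_j\in B$ and unit functionals $g_j$ with $\langle g_i,Ax_j\rangle=0$ for $i<j$ and $\langle g_j,Ax_j\rangle>\varepsilon$. The absolutely convex hull of $GAx_1,\dots,GAx_n$ has volume at least $(2\varepsilon)^n/n!$. Hence $\omega_n(A)\ge2\varepsilon/n$ for all $n$, contradicting $\theta>1$.

It follows that $A^*$ is compact. So there are finitely many $g_i$ in the unit ball of $E_2^*$, not all vanishing on $AE_1$, with
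$$\|Ax\|\le\max_i|\langle g_i,Ax\rangle|+aN^{-\theta}\|x\|.$$
Put $\varphi_i=A^*g_i/a$ and $X=E_1/\bigcap_i\ker\varphi_i$. Let $d=\dim X$, and let $Y$ be the unit ball of $X$. For real $n>0$, let $\Lambda(n)$ be the minimum of $\log W(SY)$ over the linear maps $S:X\to\mathbb R^d$ satisfying
$$n^\theta|\varphi_i(x)|\le|Sx|\quad\text{for all }i\text{ and }x.$$
These maps are invertible and form a nonempty closed set. The minimum exists, because $W(SY)$ is continuous and tends to infinity with $\|S\|$. Since $W(\{0\})=1$, we have $\Lambda(n)\to0$ as $n\to0$. It remains to prove that $\Lambda(N)\le cN$.

*Step 2: first variation.* Fix $n$, and identify $X$ with $\mathbb R^d$ through a minimizer. The vectors $\psi_i=n^\theta\varphi_i$ then satisfy $|\psi_i|\le1$. Let $y$ be random, with density proportional to $\exp(-\frac12\operatorname{dist}(y,Y)^2)$. Let $P$ be the Euclidean projection onto $Y$, and put
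$$\zeta=y-Py=\nabla\tfrac12\operatorname{dist}(y,Y)^2.$$
Almost everywhere, $DP$ is symmetric and $0\le DP\le I$. Integration by parts gives
$$\Sigma:=\mathbb E[(Py)\zeta^{\mathsf T}]=\mathbb E[DP(y)],\qquad0\le\Sigma\le I.$$
For a symmetric matrix $M$, differentiation under the integral gives
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\log W\big((I+\varepsilon M)Y\big)=\mathbb E\langle\zeta,MPy\rangle=\operatorname{tr}(M\Sigma). \tag{2.6}$$

Call $i$ active if $|\psi_i|=1$. If $\langle M\psi_i,\psi_i\rangle>0$ for all active $i$, then $I+\varepsilon M$ is admissible for small $\varepsilon>0$, so $\operatorname{tr}(M\Sigma)\ge0$. Adding small multiples of $I$ to $M$ extends this to nonstrict inequalities. By Farkas' lemma,
$$\Sigma=\sum_{i\text{ active}}\beta_i\psi_i\psi_i^{\mathsf T},\qquad\beta_i\ge0,\qquad\sum_i\beta_i=\operatorname{tr}\Sigma=:k. \tag{2.7}$$

*Step 3: a Gaussian estimate.* Let $\gamma$ be a standard Gaussian vector independent of $y$. Let $\Phi$ be smooth and convex, with bounded first and second derivatives. Integration by parts in $y$ and in $\gamma$ gives, for $0<t<1$,
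$$\frac d{dt}\mathbb E\,\Phi(\sqrt t\,\zeta+\sqrt{1-t}\,\gamma)=-\tfrac12\mathbb E\operatorname{tr}(D^2\Phi\,DP)\le0.$$
By mollification, $\mathbb E\Phi(\zeta)\le\mathbb E\Phi(\gamma)$ for every seminorm $\Phi$. Let $v_j=\mathbb E[\zeta_jPy]$ be the columns of $\Sigma$. Since $Py\in Y$, for all $w_j\in X^*$,
$$\sum_j\langle w_j,v_j\rangle\le\mathbb E\Big\|\sum_j\zeta_jw_j\Big\|\le\mathbb E\Big\|\sum_j\gamma_jw_j\Big\|.$$
Lemma 2.2(iii) therefore gives $\mathbb E\|\Sigma\gamma\|_X\le k_E$.

*Step 4: the eigenvalues.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Suppose that $\lambda_m>0$, and let $L$ be the span of the first $m$ eigenvectors. By Jensen's inequality, the bound of Step 3 also holds for a standard Gaussian vector of $L$. Hence
$$\Omega=\{h\in L:\Sigma h\in2k_EY\}$$
has Gaussian measure at least $1/2$, and so has volume at least $\frac12(2\pi)^{m/2}\ge1$.

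Compress (2.7) to $L$ and apply the Cauchy–Binet formula. This gives an $m$-tuple $G$ of the functionals $\psi_i$ with
$$\lambda_m^m\le\frac{k^m}{m!}\det(G|_L)^2.$$
Since $G\Sigma\Omega\subset2k_EGY$, the hypothesis on $\omega_m(A)$ yields
$$\lambda_m^{3/2}\sqrt{m/(ek)}\le2k_E\operatorname{vol}(GY)^{1/m}\le c(n/m)^\theta.$$
Use $\lambda_m\le1$ for $m\le n$, and this estimate for $m>n$. As $(1+2\theta)/3>1$,
$$k\le n+ck^{1/3}n^{2\theta/3}\sum_{m>n}m^{-(1+2\theta)/3}\le n+ck^{1/3}n^{2/3}.$$
For $n<1$, the last inequality uses $n^{2\theta/3}\le n^{2/3}$. Thus $k\le cn$ for all $n>0$.

*Step 5: summation over scales.* By Lemma 2.2(i), $\log W(tY)$ is concave in $t\geq0$. By (2.6), its derivative at $t=1$ is $k$. The map $2^\theta I$ is admissible for $2n$, so
$$\Lambda(2n)\le\Lambda(n)+(2^\theta-1)k\le\Lambda(n)+cn.$$
Summing over $n=N/2,N/4,\dots$ gives $\Lambda(N)\le cN$. □

For an integer $N\ge1$, let $\operatorname{dist}_N$ denote distance in the norm
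$$\|x\|_N=\max\{a^{-1}N^\theta\|Ax\|,\ N^{1/p}\|x\|\}.$$

**Lemma 2.7.** *Let $0<\theta\ne1$ and $t_n(A)\le an^{-\theta}$ for all $n$. If $\theta>1$, the hypothesis of Lemma 2.6 suffices. There are $c_0\ge3$ and an integer $c_1\ge1$, depending only on $E_1,p,\theta$, with the following property.*

*For each $N$ there is a rule which is shown nonempty closed convex sets $B\supset K_0\supset\dots\supset K_L$, $L\le c_1N$, chooses $u_j\in K_j$ before seeing $K_{j+1}$, and guarantees that*

(a) *$\operatorname{dist}_N(u_j,K_{j+1})\ge c_0$ for at most $c_1N/2$ indices $j<L$;*

(b) *$\sum_i\operatorname{dist}(u_{j_i},K_{l_i})^p\le c_0$ whenever $j_1<l_1\le j_2<l_2\le\dots\le L$.*

*Proof for $\theta>1$.* We adapt Grünbaum's centroid inequality [10] and Maurey's use of Lemma 2.2(i) for concentration [19]. Take $S$ from Lemma 2.6, which applies by Lemma 2.4(iii). Put
$$\psi(x,y)=\tfrac Np\|x\|^p+\tfrac12|Sx-y|^2,\qquad\psi_K(y)=\min_{x\in K}\psi(x,y),\qquad Z(K)=(2\pi)^{-d/2}\!\int e^{-\psi_K}.$$
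The function $Z$ increases with $K$, and $e^{-N}\le Z(K)\le W(SB)\le e^{cN}$. By (2.1),
$$\frac{\psi(x,y)+\psi(x',y')}2-\psi\Big(\frac{x+x'}2,\frac{y+y'}2\Big)\ge\mu N\|x-x'\|^p+\tfrac18|S(x-x')-(y-y')|^2. \tag{2.8}$$
So the minimizer $x_K(y)$ is unique. It is continuous in $y$, by (2.8) and the uniform convergence $\psi(\cdot,y')\to\psi(\cdot,y)$ on $B$ as $y'\to y$. Let $y$ have density proportional to $e^{-\psi_K}$, and put
$$u(K)=\mathbb E\,x_K(y)\in K.$$
The rule is $u_j=u(K_j)$.

We claim that, for every $\phi\in E_1^*$,
$$Z\big(K\cap\{\phi\ge\phi(u(K))\}\big)\ge Z(K)/e. \tag{2.9}$$
Let $h(t)=Z(K\cap\{\phi\ge t\})/Z(K)$. By convexity of $\psi$ and Lemma 2.2(i), $-\log h$ is finite and convex on $(-\infty,\max_K\phi]$. Put $\xi=\phi(x_K(y))$ and $\bar h(t)=\mathbb P(\xi\ge t)$. Where $\xi\ge t$, the constraint $\phi\ge t$ does not change the minimum, so $\bar h\le h$. Also $\mathbb P(\bar h(\xi)\le r)\le r$ for $r\in[0,1]$. Jensen's inequality now gives
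$$-\log h(\mathbb E\xi)\le\mathbb E[-\log\bar h(\xi)]\le1,$$
which is (2.9).

Let $K'\subset K$ be nonempty, closed and convex, at distance $r>0$ from $u(K)$ in one of the norms $\|\cdot\|$, $\|\cdot\|_N$. By separation and (2.9), there is a closed convex $K''\subset K$ at distance at least $r$ from $K'$ in that norm, with $Z(K'')\ge Z(K)/e$.

First take the norm $\|\cdot\|_N$, with $r\ge c_0$. We have $\|x\|_N\le|Sx|+N^{1/p}\|x\|$. For $c_0$ large enough, (2.8) with $y=y'$ therefore gives $\max\{\psi_{K'},\psi_{K''}\}\ge\psi_K+2$ everywhere. Hence $Z(K')+Z(K'')\le(1+e^{-2})Z(K)$, and so $Z(K')\le\frac45Z(K)$. This can happen at most $cN$ times along a nested sequence, which proves (a) for a suitable $c_1$.

For the norm $\|\cdot\|$, (2.8) and Lemma 2.2(i) give $Z(K')Z(K'')\le e^{-2\mu Nr^p}Z(K)^2$. Thus
$$2\mu Nr^p\le1+\log Z(K)-\log Z(K').$$
Summing over the at most $c_1N$ intervals proves (b), after enlarging $c_0$.

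*Proof for $\theta<1$.* The minimax reduction follows the approach of [3], and the counting comes from [2, 24]. Here two norms are treated at once, with no logarithmic loss.

*Step 1: a game.* Put $\mathcal G(u,K)=\operatorname{dist}_N(u,K)+N\operatorname{dist}(u,K)^p$. On nonempty closed convex subsets of $B$, define $V_0=0$ and
$$V_i(K)=\min_{u\in K}\ \sup_{K'\subset K}\big[\mathcal G(u,K')+V_{i-1}(K')\big].$$
The minimum exists by weak compactness, and $V_i\ge V_{i-1}$ by induction. For $j<N$, let $u_j$ attain $V_{N-j}(K_j)$. For $j<l\le N$,
$$0\le\mathcal G(u_j,K_l)\le V_{N-j}(K_j)-V_{N-l}(K_l).$$
So (a) and (b) follow, with $c_1=1$, once we show that $V_N(K_0)\le cN$.

*Step 2: a random sequence of sets.* As $K'$ varies, the weakly compact sets
$$\{u\in K:\mathcal G(u,K')+V_{i-1}(K')\le V_i(K)-1\}$$
have empty intersection. Hence finitely many of them do. By the theorem of the alternative for finitely many convex functions, there is a finitely supported random $K'\subset K$ with
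$$\mathbb E[\mathcal G(u,K')+V_{i-1}(K')]\ge V_i(K)-1\quad\text{for all }u\in K.$$

Use these laws to generate $K_0\supset\dots\supset K_N$. Let $x$ be the least-norm point of $K_N$, and put $\bar x_j=\mathbb E[x\mid K_0,\dots,K_j]\in K_j$. Then
$$V_N(K_0)\le N+\mathbb E\sum_{j=1}^N\mathcal G(\bar x_{j-1},K_j).$$
The martingale property and (2.1) give
$$\tau\,\mathbb E\sum_j\operatorname{dist}(\bar x_{j-1},K_j)^p\le\mathbb E\sum_j\Delta_p(\bar x_{j-1},\bar x_j)\le1/p.$$
It remains to bound the terms with $\operatorname{dist}_N$.

By the Hahn–Banach theorem there are affine functions
$$\ell_j(v)=\langle g_j,Av\rangle+\langle h_j,v\rangle-b_j,\qquad\|g_j\|\le N^\theta/a,\quad\|h_j\|\le N^{1/p},$$
determined by $K_0,\dots,K_j$ and $1$-Lipschitz for $\|\cdot\|_N$, with $\ell_j\le0$ on $K_j$ and $\ell_j(\bar x_{j-1})=\operatorname{dist}_N(\bar x_{j-1},K_j)$.

Realize the process as follows. Grow a binary tree of depth $N$ by sampling two independent successors at each node, and then follow a uniformly random path. Let $\ell_j'$ be the function at the sibling of the $j$th node of the path. Given $K_0,\dots,K_{j-1}$, it has the law of $\ell_j$ and is independent of $x$. Therefore
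$$\mathbb E\operatorname{dist}_N(\bar x_{j-1},K_j)=\mathbb E\,\ell'_j(x). \tag{2.10}$$

*Step 3: counting paths.* Fix the tree and an integer $1\le m\le N$. Put $r=(N/(\tau m))^{1/p}$ and $R=2(N/m)^\theta$. Let $I_m$ be the number of $j$ with $\ell_j'(x)\ge2r+R$. We show that
$$\mathbb EI_m\le cm\log(2N/m). \tag{2.11}$$
Ranks will be taken with $\varepsilon=2am^{-\theta}$, so $B$ has rank less than $m$.

Along each path we maintain closed convex sets $U,U'$ containing its point $x$. Initially both equal $B$. Let $y$ denote the least-norm point of the current $U'$. At each node, and for each of its two children $\sigma$, set
$$\tilde\ell_\sigma(v)=\langle g_\sigma,Av\rangle+\langle h_\sigma,y\rangle-b_\sigma,\qquad U_\sigma^-=U\cap\{\tilde\ell_\sigma\le r\},\qquad U_\sigma^+=U\cap\{\tilde\ell_\sigma\ge r+R\}.$$
Before leaving the node, perform the following updates, in a fixed order of preference, as long as one is possible:

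- replace $U$ by a set $U_\sigma^\pm$ that contains $x$ and has smaller rank;
- replace $U'$ by a set $\{v\in U':\pm\langle h_\sigma,v-y\rangle\ge r\}$ that contains $x$.

An update of the second kind moves $y$ by at least $(\tau m)^{-1/p}$. By (2.2), it raises $\frac1p\|y\|^p$ by at least $1/m$. So a path has at most $2m$ updates, each of one of eight types. Call the list of their depths and types the *record* of the path. The number of possible records is at most
$$8^{2m}\binom{N+2m}{2m}\le(33N/m)^{2m}.$$

When no update is possible, $|\tilde\ell_\sigma(x)-\ell_\sigma(x)|<r$ for both children. For the child $\sigma$ on the path we then have $x\in U_\sigma^-$, so $U_\sigma^-$ has the rank of $U$. If its sibling $\sigma'$ is counted in $I_m$, then $x\in U_{\sigma'}^+$, so $U_{\sigma'}^+$ also has the rank of $U$. In that case $U_{\sigma'}^-$ has smaller rank, because the images of $U_{\sigma'}^\pm$ are at distance at least $\varepsilon$.

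Call a node *forced* if exactly one child $\sigma$ has $U_\sigma^-$ of full rank. The node and the record determine whether it is forced, and which child the path must then take. Thus at most $2^{N-i}$ paths with a given record have $i$ or more forced nodes. Every index counted in $I_m$ gives a forced node, so
$$\mathbb P(I_m\ge i)\le(33N/m)^{2m}2^{-i}.$$
This proves (2.11).

*Step 4: summation over scales.* Let $\vartheta=\max\{\theta,1/p\}<1$. We have $2r+R\le c(N/m)^\vartheta$. Since $2\|A\|\le a$, we also have $\ell_j'(x)\le2N^\vartheta$. Summing over the powers of two $m\le N$ gives
$$\mathbb E\sum_j\ell_j'(x)\le cN+c\sum_m(N/m)^\vartheta\,m\log(2N/m)\le cN.$$
Together with (2.10), this yields $V_N(K_0)\le cN$. □

## 3. Main results

We first describe the inner procedure $\mathcal P$. Its averaging step is that of the accelerated level method [13]. The coupling of acceleration with a selection rule for nested sets appears in [14, 17].

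The input consists of $w\in E_1$, $D>0$, a closed convex set $K\subset C\cap(w+DB)$, and tolerances $\eta\in(0,\infty]$ and $\delta>0$. Put
$$\Theta=\max\{1,D/\eta\}^p,\qquad N=\Big\lceil(2c_0)^p\Theta+\big(4c_0abD\Theta^\nu/\delta\big)^{1/(\theta+\nu)}\Big\rceil,\qquad m=\lceil N/\Theta\rceil. \tag{3.1}$$
To *select* means to show $(K-w)/D$ to the rule of Lemma 2.7 and map its choice back to $K$. The procedure stops with *failure* as soon as $K$ is empty.

1. Select $u\in K$, and set $z=u$ and $i=1$.
2. While $i\le m$, put $\lambda=2/(i+1)$ and $y=(1-\lambda)z+\lambda u$, and replace $K$ by $K\cap H_Q(y)$.
   - If some $v\in K$ has $\|v-u\|_N\le c_0D$, replace $z$ by $(1-\lambda)z+\lambda v$ and $i$ by $i+1$. This is a *serious step*.
   - Otherwise select a new $u\in K$. This is a *null step*.
3. If $\rho(z)\le\eta$, return $z$. Otherwise replace $K$ by $K\cap H_T(z)$ and go to 1.

One pass through 1–3 is called a *round*.

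**Theorem 3.1.** *Let $E_1$ be smooth and $p$-uniformly convex, and let $E_2$ be a Banach space satisfying (2.3). Let $T$ be closed and Bregman quasi-strictly pseudo-contractive, and let $\Gamma\ne\emptyset$. Suppose that $t_n(A)\le an^{-\theta}$ for all $n$, where $0<\theta\ne1$; by Lemma 2.4, $\theta=1/p$ is always admissible. Take $x_0\in E_1$, $\eta_n\in(0,\infty]$ and $0<\delta_n\to0$. Put $f=\Delta_p(x_0,\cdot)$ and $C_1=C$, and define*
$$\begin{cases}w_n=\Pi_{C_n}x_0,\\ \text{for }D=2^j\min\{\eta_n,\delta_n/(ab)\},\ j=0,1,\dots,\text{ run }\mathcal P\text{ with }w_n,D,\eta_n,\delta_n\text{ on}\\ \qquad K=\{x\in C_n\cap H:f(x)\le f(w_n)+\tau D^p\},\\ \qquad\text{until it returns a point }x_n,\\ C_{n+1}=C_n\cap H\cap H_T(w_n),\end{cases} \tag{3.2}$$
*where $H$ always denotes the intersection of the cuts made so far by $\mathcal P$. Then:*

(i) *$\{x_n\}\subset C$ is well defined and converges strongly to $\Pi_\Gamma x_0$.*

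(ii) *$\rho(x_n)\le\eta_n$ and $d_Q(Ax_n)\le\delta_n$ for all $n\ge1$.*

(iii) *There are $r_n\ge0$ with $\sum_nr_n^p\le2^p\tau^{-1}\Delta_p(x_0,\Pi_\Gamma x_0)$ such that, with $\Theta_n=\max\{1,r_n/\eta_n\}^p$, iteration $n$ uses at most $c\,\Theta_n$ evaluations of $T$ and at most*
$$c\,\Theta_n+c\Big(\frac{ab\,r_n\Theta_n^\nu}{\delta_n}\Big)^{1/(\theta+\nu)}$$
*evaluations of $Q$.*

*Proof. Step 1: accuracy of a round.* Put $\varepsilon=c_0aDN^{-\theta}$. At a serious step the new point is $z^+=y+\lambda(v-u)$, where $\|A(v-u)\|\le\varepsilon$. The linearization of $F$ at $y$ is at most $F(z)$ at $z$, and at most $0$ at $v$. Hence (2.5) gives
$$F(z^+)\le(1-\lambda)F(z)+2(b\lambda\varepsilon)^s.$$
If $F_i$ is the value after the $i$th serious step of the round, it follows that
$$i(i+1)F_i\le(i-1)iF_{i-1}+2^{s+1}(b\varepsilon)^s(m+1)^{2-s}.$$
Summing gives $F_m\le2^{s+1}(b\varepsilon)^s(m+1)^{1-s}$. By (3.1), the point tested at the end of the round satisfies
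$$d_Q(Az)\le4b\varepsilon m^{-\nu}\le\delta. \tag{3.3}$$
The first serious step has $\lambda=1$. So $z$ is a convex combination of the points $v$ of this round, and it lies in the input set.

*Step 2: cost of $\mathcal P$.* Let $K_0\supset\dots\supset K_L$, with $L\le c_1N$, be an initial segment of the sets at which selections are requested. Let $u_j$ be the selected points. By Lemma 2.7(a), at most $c_1N/2$ of the $L$ transitions come from null steps.

Every other transition opens a new round, with a set $K_l\subset H_T(z)$ such that $\rho(z)>\eta$. By convexity, some point $v$ of the preceding round has $\operatorname{dist}(v,K_l)>\eta$. The corresponding $u_j$ satisfies
$$\|v-u_j\|\le c_0DN^{-1/p}\le\eta/2,$$
so $\operatorname{dist}(u_j,K_l)>\eta/2$. The intervals $[j,l]$ of different rounds have disjoint interiors. By Lemma 2.7(b), their number is at most $2^pc_0\Theta\le N/3$.

Thus $L\le c_1N/2+N/3<c_1N$, so the rule is never exhausted. There are at most $2^pc_0\Theta+1$ rounds, each with at most $m\le2N/\Theta$ serious steps. Therefore $\mathcal P$ stops after at most $c\Theta$ evaluations of $T$ and $cN$ evaluations of $Q$.

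*Step 3: the sequence is well defined.* Every cut contains $\Gamma$, so $\Gamma\subset C_n\cap H$. By (2.2), the input set in (3.2) lies in $w_n+DB$. For large $D$ it meets $\Gamma$, and then $\mathcal P$ cannot fail. Hence $x_n$ exists. Assertion (ii) follows from (3.3) and the stopping test.

Let $D_n$ be the successful radius, and put
$$r_n=2\big((f(w_{n+1})-f(w_n))/\tau\big)^{1/p}.$$
The sequence $f(w_n)$ is nonnegative, nondecreasing and bounded by $f(\Pi_\Gamma x_0)$. This gives the bound on $\sum r_n^p$.

If $D_n$ is not the first radius tried, the run with $D_n/2$ failed. Then $C_{n+1}$ contains no point with $f\le f(w_n)+\tau(D_n/2)^p$. Consequently
$$D_n=\min\{\eta_n,\delta_n/(ab)\}\quad\text{or}\quad D_n\le r_n. \tag{3.4}$$
In particular, $\|x_n-w_n\|\le D_n\to0$.

*Step 4: strong convergence.* For $k\ge n$, (2.2) gives $\tau\|w_k-w_n\|^p\le f(w_k)-f(w_n)$. So $w_n$ converges to some $w\in C$, and $x_n\to w$.

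Since $w_{n+1}\in H_T(w_n)$, we have $\rho(w_n)\le\|w_{n+1}-w_n\|\to0$. By (2.4), $Tw_n\to w$, and closedness gives $Tw=w$. By (ii), $Aw\in Q$. Thus $w\in\Gamma$ and $f(w)\le f(\Pi_\Gamma x_0)$, so $w=\Pi_\Gamma x_0$.

*Step 5: cost of an iteration.* Every radius tried satisfies $D/\eta_n\ge1$ or $abD/\delta_n\ge1$. By Step 2, the run with radius $D$ therefore uses at most
$$c(D/\eta_n)^p+c\big(abD\Theta^\nu/\delta_n\big)^{1/(\theta+\nu)}$$
evaluations of $Q$. These bounds grow geometrically as $D$ doubles, so their sum is at most a constant times the last one. Now apply (3.4).

The runs with $D\le\eta_n/2$ evaluate $T$ at most once in total. Indeed, an unsuccessful test gives a cut disjoint from $w_n+\frac{\eta_n}2B$, and the remaining such runs have empty input. The other runs use at most $c(D/\eta_n)^p$ evaluations of $T$ each. Summing these, and adding the evaluation at $w_n$, completes the proof of (iii). □

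**Remark 3.2.** Theorem 3.1 relates to earlier results as follows.

- It covers every problem treated in [8, Theorem 3.1], with the same limit. Uniform smoothness of $E_1$ and both geometric conditions on $E_2$ are removed, and assertions (ii) and (iii) are added.
- For $T=I$ and $\theta<1$, the exponents agree with those suggested by [3, 17]. Here they come without logarithmic factors, and together with a fixed point constraint and convergence in norm.
- The range $\theta>1$ lies beyond the regret and total movement bounds of [3, 17, 18]. It rests on Lemma 2.6.
- The bounds concern (3.2), not (1.3). The selection rule uses full knowledge of $A$, and we do not bound its arithmetic cost.
- If $t_n(A)=O(1/n)$, the theorem applies with every $\theta<1$. We do not prove the endpoint $\theta=1$.

**Corollary 3.3.** *In Theorem 3.1, fix $\xi\in[0,1]$ and take $\eta_n=2^{-n(1-\xi)/p}$ and $\delta_n=2^{-n(\theta+\xi\nu)}$. Let $\hat x_k$ be the latest iterate available after $k$ evaluations of $T$ and $Q$. Then $\hat x_k\to\Pi_\Gamma x_0$ and*
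$$d_Q(A\hat x_k)=o(k^{-\theta-\xi\nu}),\qquad\text{and, if }\xi<1,\qquad\rho(\hat x_k)=o(k^{-(1-\xi)/p}).$$
*In particular, suppose that $E_2$ is also $p$-uniformly convex and $e_n(A)=O(n^{-\alpha})$, where $\alpha\geq0$ and $\alpha+1/p\ne1$. Then the choices $\theta=\alpha+1/p$ and $\xi=1$ give*
$$d_Q(A\hat x_k)=o(k^{-\alpha-1/p-1+1/s}).$$

*Proof.* Since $r_n\to0$, iteration $n$ costs $o(2^n)$ evaluations, and so do the first $n+1$ iterations together. If $\hat x_k=x_n$, then $2^{-n}=o(1/k)$. Apply Theorem 3.1(ii), and use Lemma 2.4(ii) for the last assertion. □

For two $L^p$ spaces with $2\le p<\infty$, the last rate is $o(k^{-\alpha-1/p-1/2})$. For $p=2$ this is the conjugate gradient exponent, now for an arbitrary closed convex set $Q$.

We next show that, for $\theta>1$, the condition on $t_n(A)$ cannot be weakened for any operator in the following model. Let $\hat E=E_2\oplus_s\mathbb R$ and $\hat Ax=(Ax,0)$. Then $\hat E$ satisfies (2.3), and $t_n(\hat A)=t_n(A)$.

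Consider deterministic methods that know $A$, make $n$ evaluations of a closed convex set $Q\subset\hat E$ at points of $\hat AE_1$, and return $z\in E_1$. Let $\mathcal R_n(A)$ be the infimum, over these methods, of the worst value of $d_Q(\hat Az)$. The worst case is taken over all $Q$ meeting $\hat AB$ and all valid answers.

**Theorem 3.4.** *Let $E_1$ be smooth and $p$-uniformly convex, and let $E_2$ satisfy (2.3). Then*
$$\mathcal R_n(A)\ge\tfrac38\,(4n+4)^{-\nu}\,q_{n+1}(A). \tag{3.5}$$
*For every $\theta>1$, the following are equivalent:*

(a) $t_n(A)=O(n^{-\theta})$;

(b) $\mathcal R_n(A)=O(n^{-\theta-\nu})$;

(c) $q_n(A)=O(n^{-\theta})$.

*Proof.* For (3.5) we use a resisting oracle of the kind in [11, 21]. For Lipschitz minimization, the lower bound by fat-shattering is due to Srebro and Sridharan; see [3].

Let $N=n+1$, and suppose that $[-\varepsilon,\varepsilon]^N\subset GAB$ with $\varepsilon>0$. Treat the output as query $N$. At query $j$, made at $(y,0)$, choose $\phi_j$ among the unused components of $G$ and their negatives so that $\phi_j(y)$ is maximal. Put $\lambda=(4N)^{-\nu}$ and
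$$h_j=\max_{i\le j}\Big(1-\frac i{2N}\Big)(\phi_i+\varepsilon),\qquad Q_j=\{(v,t):t\ge\lambda h_j(v)\}.$$
Answer the query as for $Q_j$. The final set $Q=Q_N$ meets $\hat AB$, because some $x\in B$ has $\phi_i(Ax)=-\varepsilon$ for all $i$.

We check that the answers are valid for $Q$. At query $j$ we have $h:=h_j(y)\ge\varepsilon/2$, and every piece with index $i>j$ is at most $(1-\frac1{2N})h$ at $y$. A nearest point of $Q_j$ has the form $(y',\lambda h')$, where $h'=\max\{h_j(y'),0\}$ and $y'$ minimizes $\|y-y'\|^s+(\lambda h')^s$.

For $s=1$ we may take $y'=y$, since $h_j$ is $1$-Lipschitz. For $s>1$ a minimizer exists by reflexivity, and $h'\le h$. Moving $y'$ towards $y$ and differentiating gives $\|y-y'\|^{s-1}\le\lambda^s(h')^{s-1}$. In both cases $\|y-y'\|\le h/(4N)$.

At $y'$, every later piece is therefore at most $(1-\frac1{4N})h\le h_j(y')$. So the nearest point belongs to $Q$. Since $d_Q\ge d_{Q_j}$ with equality at $(y,0)$, the answer is valid for $Q$. Moreover, $d_Q(y,0)\ge\lambda h'\ge\frac38\lambda\varepsilon$. Taking $j=N$ proves (3.5), and hence (b)⇒(c).

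For (a)⇒(b), run $\mathcal P$ with $C=E_1$, $T=I$, $K=B$, $w=0$, $D=1$ and $\eta=\infty$. It cannot fail, and Steps 1 and 2 above give the rate.

Now assume (c), say $q_n(A)\le a'n^{-\theta}$. Write $\omega_n=\omega_n(A)$, and let $m$ be any index with $m^\theta\omega_m=\max_{j\le m}j^\theta\omega_j$. Choose $G$ with $\operatorname{vol}(GAB)\ge(\omega_m/2)^m$, and put $\varepsilon=\omega_m/40$. By Lemma 2.2(iv), a coordinate projection of $GAB/\varepsilon$, of some dimension $d\geq1$, contains $2^m$ unit cells. Hence
$$2^m\le(\omega_d/\varepsilon)^d\le\big(40(m/d)^\theta\big)^d,$$
which forces $d\ge m/c$. The projection is convex and symmetric, so it contains $[-\frac12,\frac12]^d$. Thus $\omega_m\le80q_d(A)\le ca'm^{-\theta}$. By the choice of $m$, it follows that $\omega_n=O(n^{-\theta})$.

So Lemma 2.7 applies for some $a$. Suppose that $B$ contained a $2c_0aN^{-\theta}$-tree of depth $c_1N$. From each node we could pass to a child at $\operatorname{dist}_N$-distance at least $c_0$ from the selected point. This contradicts Lemma 2.7(a). Therefore $t_{c_1N}(A)\le2c_0aN^{-\theta}$ for all $N$, which proves (a). □

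By (3.5) and Example 2.5, diagonal operators on $\ell_p$ also show that, in this model, the exponent $\theta+\nu$ cannot be raised for $1/p\le\theta<1$.

Finally, the trade-off between the two residuals is unavoidable, even if $P_Q$ may be evaluated anywhere. The proof uses a chain construction in the tradition of [21].

**Theorem 3.5.** *Let $E_1,E_2$ be Hilbert spaces, $p=2$, and let $A$ be compact with singular values $\sigma_1\ge\sigma_2\ge\dots>0$. Consider a deterministic method that knows $A$ and $C$, makes $N-1$ evaluations of $T$ or $P_Q$ at arbitrary points of their domains, and returns $z\in C$. There is a problem (1.1), with $T:C\to C$ continuous, $\kappa=0$ and $\|\Pi_\Gamma0\|=1$, for which*
$$\|z-Tz\|\ge\frac1{2\sqrt N},\qquad\|z-Tz\|\,d_Q(Az)\ge\frac{\sigma_{2N}}{16N}.$$

*Proof.* Put $\sigma=\sigma_{2N}$ and $h=N^{-1/2}$. For each $j\le2N$, choose a unit vector in the span of the $j$th and $(2N+j)$th singular vectors whose image has norm $\sigma$. Let $C$ be the span of these vectors. Then $\dim C=2N$, and $A/\sigma$ is isometric on $C$.

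Given orthonormal systems $v_1,\dots,v_N\in C$ and $f_1,\dots,f_N\in(AC)^\perp$, write $x^i=\langle x,v_i\rangle$ for $i\geq1$, and $x^0=h$. Define
$$Tx=x+\sum_{i=1}^N\min\{1,2|x^{i-1}|/h\}\,(h-x^i)\,v_i.$$
This mapping is continuous. By induction on $i$, its fixed points are exactly the points with $x^i=h$ for all $i$. It moves each coordinate towards $h$, so Definition 2.1 holds with $\kappa=0$.

Put $\bar v_i=Av_i/\sigma$. The vectors
$$n_1=\frac{\bar v_1+f_1}{\sqrt2},\qquad n_i=\frac{\bar v_i+f_i-\bar v_{i-1}+f_{i-1}}2\quad(2\le i\le N)$$
are orthonormal. Let
$$Q=\{y:\langle n_1,y\rangle=\sigma h/\sqrt2,\ \langle n_i,y\rangle=0\text{ for }2\le i\le N\}.$$
Then $\Pi_\Gamma0=h\sum_iv_i$, which has norm one.

Treat $z$ as query $N$. After query $j$ is made, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the first $j$ queries, a query $y\in E_2$ being replaced by $A^*y$. These are at most $2N-1$ conditions. Choose $f_j$ orthogonal to $AC$, to $f_1,\dots,f_{j-1}$ and to the queries made so far in $E_2$. By the formulas for $T$ and $Q$, answer $j$ involves only $v_i,f_i$ with $i\le j$. So the construction is consistent, and $z^N=0$.

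Let $j$ be the first index with $z^j\le h/2$, and put $a_i=h-z^i$. Then $a_0=0$, $a_j\ge h/2$, and
$$\|z-Tz\|^2\ge\sum_{i=1}^ja_i^2,\qquad d_Q(Az)^2\ge\frac{\sigma^2}4\sum_{i=1}^j(a_i-a_{i-1})^2.$$
The first assertion follows at once. The second follows from the Cauchy–Schwarz inequality:
$$\frac{h^2}4\le\sum_{i=1}^j(a_i-a_{i-1})(a_i+a_{i-1})\le\frac4\sigma\,d_Q(Az)\,\|z-Tz\|.\qquad\square$$

**Corollary 3.6.** *In Theorem 3.5, let $\sigma_n\asymp n^{-\alpha}$ with $0<\alpha\ne1/2$. Consider the problems with $T$ closed, $\kappa=0$ and $\|\Pi_\Gamma0\|\le1$. For small $\eta,\delta>0$, the least number of evaluations with which a deterministic method can guarantee $\|z-Tz\|\le\eta$ and $d_Q(Az)\le\delta$ is of the order*
$$\eta^{-2}+(\eta\delta)^{-1/(1+\alpha)}.$$

*Proof.* The lower bound follows from Theorem 3.5. For the upper bound, Carl's inequality and Lemma 2.4(ii) allow $\theta=\alpha+1/2$. Apply Theorem 3.1 to the first iteration, with $p=s=2$, $x_0=0$, $\eta_1=\eta/2$ and $\delta_1=\delta$. □
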